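# Competitive Algorithms for Bulk Allocation in Many Stages: The Multi-Stage Caterer's Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Kodialam's Caterer's problem, a resource is bought at unit price before a demand in $[\ell,u]$ is seen. A shortfall costs a fixed charge $b$ plus $\alpha$ per unit. That work left open the case in which the demand is revealed in stages. We give an optimal randomized algorithm for an unknown number of stages and all parameter values, in a model that contains the original problem. For example, if $\alpha\ge1$, $u=\infty$ and unused units are not refunded, the optimal ratio is $\frac12[1+\alpha+\sqrt{(\alpha-1)^2+2b/\ell}]$. In other cases it is given by a scalar formula, a delay equation or a monotone iteration. For a single stage and a range of parameters with $\alpha<1$, our ratio is strictly smaller than the one previously reported as optimal. For $\alpha\ge1$ and $u=\infty$ we also find the optimal deterministic ratio for every number of stages. If in addition there are no refunds, we bracket the randomized ratio for a known number of stages, and we find it exactly for several resources with a shared fixed charge and an unknown number of stages.

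## 1 INTRODUCTION

Supplies such as test kits and cloud capacity are often bought before there is enough data to estimate a demand distribution. The buyer can then aim for a cost that is close to the best cost in hindsight, whatever the demand turns out to be.

Kodialam [1] studied a *single stage* problem of this kind, the Caterer's problem. After the initial purchase the whole demand is announced, and one further order covers any shortfall. He gave deterministic and randomized algorithms, together with lower bounds based on Yao's principle [2]. He closed with the *multi-stage* problem, in which the demand is revealed gradually. Here each further order must itself be sized without knowing the final demand, and the fixed charge may be paid many times.

Several other problems ask for an increasing sequence of guesses. Minimax inspection problems weigh the number of inspections against the delay in detecting an event [3, 4]. Diamond [4] fixes the number of inspections and obtains optimal policies that randomize over a one-parameter family. In online bidding, a randomly shifted geometric sequence is optimal [5]. Degryse, Saakour, Dürr and Angelopoulos [6] show that, for bidding with a prediction, it suffices to evaluate a single function at randomly shifted integers. Demaine, Fekete and Gal [7] treat linear search with a fixed cost per turn. These works have different objectives from ours, and we know of no earlier solution of the multi-stage Caterer's problem.

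### 1.1 Multi-Stage Caterer's Problem

A caterer prepares some plates at one dollar each. Guests then arrive in groups, and each group must be served before the next is seen. The total number of guests lies between $\ell$ and $u$. Each additional order has a fixed charge $b$. An additional plate costs $\alpha$ if it is served, and $h\le\alpha$ if it is left over.

*Remarks.*

1. If $h=\alpha$, nothing is refunded. If $h<\alpha$, one can read $h$ as a reservation fee and $\gamma=\alpha-h$ as a usage fee.
2. With one stage, the caterer orders exactly the shortfall. This is the problem of [1].
3. With $h=0$, the first additional order can reserve up to $u$ for free (without limit if $u=\infty$). This is again the problem of [1], for any number of stages.

### 1.2 Competitive Ratio

An algorithm is $\lambda$-competitive if, on every fixed demand sequence, its expected cost is at most $\lambda$ times the best cost in hindsight. We write $\lambda_d(T)$ and $\lambda_r(T)$ for the infimal deterministic and randomized ratios when at most $T$ stages occur. The value $T=\infty$ means that the number of stages is finite but no bound is known. We put $\lambda_r=\lambda_r(\infty)$.

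### 1.3 Optimal Deterministic and Randomized Algorithms

Our main algorithm draws one uniform $U\in[0,1)$ and uses the supply levels $x(U),x(U+1),x(U+2),\dots$ for a fixed function $x$. We call it a *ladder*.

**THEOREM 1.1.** *Let $0<h\le\alpha$ and $\gamma=\alpha-h$, and let the number of stages be unknown. Then a ladder attains $\lambda_r$.*

*(a) If $\alpha\ge1$ and $u=\infty$, then $\lambda_r$ is the unique root in $(\alpha,\infty)$ of*
$$\frac{\alpha(\lambda-1)\ell}{b}=\frac{h}{2(\lambda-\alpha)}+\frac{\gamma}{\gamma-h}\left[1-\frac{\lambda-\gamma}{h}\left(\Big(\frac{\lambda}{\lambda-\gamma}\Big)^{h/\gamma}-1\right)\right],\tag{1}$$
*where the cases $\gamma=0$ and $\gamma=h$ are read by continuity. For $h=\alpha$ this gives*
$$\lambda_r=\tfrac12\Big[1+\alpha+\sqrt{(\alpha-1)^2+2b/\ell}\Big].$$

*(b) If $\alpha\ge1$ and $u<\infty$, then $\lambda_r$ is the unique $\lambda$ for which*
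$$(\lambda-\gamma\min\{t,1\})\,x'(t)=b+h\,(x(t+1)-x(t)),\qquad x(0)=\ell,\qquad\int_0^1x=\lambda\ell\tag{2}$$
*has an increasing $C^1$ solution on some interval $[0,\tau]$, with $x=u$ on $[\tau,\infty)$.*

*(c) If $\alpha<1$, then a number $\lambda>1$ satisfies $\lambda\ge\lambda_r$ exactly when the monotone iteration of Section 5.2 stays nonnegative.*

The next theorem covers the remaining case $h=0$. Put
$$I(w)=b\ell+\int_\ell^w(y-\ell)e^{-\alpha(w-y)/b}\,dy,\qquad R(w)=\frac{bw}{I(w)}.$$
Let $w_0=\infty$ if $\alpha\ge1$, let $w_0=b$ if $\alpha=0$, and otherwise let
$$w_0=\ell+\frac b\alpha\ln\frac{b}{(1-\alpha)(b+\alpha\ell)}.$$

**THEOREM 1.2.** *Suppose that there is one stage, or that $h=0$. If $b\le(1-\alpha)\ell$, the optimal randomized ratio is $1$. Otherwise it is the supremum of $R(w)$ over finite $w$ with $\ell\le w\le\min\{u,w_0\}$.*

The ratios of [1] equal this supremum without the restriction $w\le w_0$. The lower bound calculations there cover allocations of at least $\ell$, but for $\alpha<1$ it can pay to prepare nothing with positive probability. For instance, let $\alpha=0$, $u=\infty$ and $\ell<b<(1+\sqrt2)\ell$. The optimal ratio is then $2b^2/(b^2+\ell^2)$. At $b=3\ell/2$ this is $18/13$, whereas [1] gives $3/2$.

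For $\alpha\ge1$ and $u=\infty$, Theorem 3.1 determines $\lambda_d(T)$ for every $T$. Under the further assumption $h=\alpha$, Section 7 brackets $\lambda_r(T)$ and treats several resources.

### 1.4 Solution Technique

The shifted-function form of a ladder comes from online bidding [5, 6]. Our reduction to ladders, by a union bound, is the analogue of the representation theorem of [6]. We then construct a ladder whose cost bound is the same multiple of the optimum at every demand. Thus the principle of equality, whose failure in one stage is stressed in [1], holds when $h>0$ and the number of stages is unknown. Optimality follows from comparison arguments. For one stage we use the exponential densities and demand weights of [1], and add an atom at zero.

## 2 PROBLEM DEFINITION

Fix $0<\ell<u\le\infty$, $b>0$ and $0\le h\le\alpha$, and let $\gamma=\alpha-h$. Quantities are real. The caterer chooses an initial supply $x_0\ge0$ and then sees cumulative demands $y_1\le y_2\le\cdots$. After each one he may *augment* the cumulative supply, which must then be at least the cumulative demand. The sequence stops without notice at a finite $y\in[\ell,u]$. Initial plates are served first. With $n$ augmentations and final supply $x$, the total cost is
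$$\begin{aligned}TC&=x_0+\gamma(y-x_0)^++bn+h(x-x_0)\\&=(1-\alpha)x_0+\alpha y+bn+\gamma(x_0-y)^++h(x-y).\end{aligned}\tag{3}$$
The best cost in hindsight is $OPT(y)=\min\{y,b+\alpha y\}$.

Capping the supply at $u$ never increases the cost. If $\alpha\ge1$, neither does replacing every supply by its maximum with $\ell$, so we may then assume $x_0\ge\ell$. If also $u=\infty$, every competitive ratio is at least $\alpha$, because $TC\ge\alpha(y-x_0)^+$.

## 3 DETERMINISTIC COMPETITIVE ALGORITHM

**THEOREM 3.1.** *Let $\alpha\ge1$, $u=\infty$, $h>0$ and $1\le T\le\infty$. Then $\lambda_d(T)$ is the least $\lambda\ge\alpha$ such that*
$$\lambda(\lambda-1)\ell\ge b\sum_{0\le i<T}\rho^i,\qquad\rho=\frac h{\lambda-\gamma}.$$

**PROOF.** Put $k_j=b\sum_{0\le i<j}\rho^i$, so that $k_j=b+\rho k_{j-1}$ (with $\infty-1=\infty$). When the supply is $x$, define the *credit* $K$ as the value that $\lambda y-TC$ would have if the demand ended at $y=x$.

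For the upper bound, take $x_0=\lambda\ell$. This handles all $y\le x_0$, and the initial credit is $\lambda(\lambda-1)\ell\ge k_T$. We maintain $K\ge k_j$, where $j$ is $T$ minus the number of augmentations so far. When a demand $y>x$ arrives, raise the supply to $y+k_{j-1}/(\lambda-\gamma)$. At that moment
$$\lambda y-TC=K+(\lambda-\alpha)(y-x)-b-\rho k_{j-1}\ge0.$$
As the demand grows to the new supply, this quantity grows at rate $\lambda-\gamma$. So the new credit is at least $k_{j-1}$.

For the lower bound, take a $\lambda$-competitive algorithm with $x_0\ge\ell$. Then $x_0\le\lambda\ell$, so its initial credit satisfies $K_0\le\lambda(\lambda-1)\ell$. At each stage present a demand exceeding the supply by $\eta>0$. Suppose that the algorithm has credit $K_i$ and responds by ordering $q$ plates. Since the sequence may stop here,
$$K_i+\lambda\eta\ge b+hq.$$
Also $K_{i+1}=K_i-b+(\lambda-\alpha)q$. Since $\rho(\lambda-\alpha)=h(1-\rho)$ and $\rho\le1$, these give $K_i\ge b-\lambda\eta+\rho K_{i+1}$ as well as $K_i\ge b-\lambda\eta$. Hence $K_0\ge(b-\lambda\eta)\sum_{0\le i<j}\rho^i$ for each finite $j\le T$. Let $\eta\to0$, and then take the supremum over $j$. $\square$

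For $T=1$ this is the ratio of [1, Theorem 3.2]. For $T=\infty$ and $h=\alpha$ it is $\frac12[1+\alpha+\sqrt{(\alpha-1)^2+4b/\ell}]$.

## 4 RANDOMIZED COMPETITIVE ALGORITHM

From here through Section 5.2 we assume $h>0$.

### 4.1 Schedules and Ladders

A *schedule* is a random sequence $0\le x_0\le x_1\le\cdots\le u$ that eventually reaches or exceeds each possible demand. The caterer keeps the supply at the first level that covers the current demand. Let $n(y)=\#\{i:x_i<y\}$, and let $C(y)$ be the expectation of (3) with $n=n(y)$ and $x=x_{n(y)}$. Skipping a level only saves a fixed charge. So the expected cost on any sequence ending at $y$ is at most $C(y)$.

A *profile* is a finite, nonnegative, nondecreasing function $N$ on $[\ell,u]$, extended by $N(\ell)$ on $(0,\ell)$. Define
$$m_N=\int_0^u(1-N)^+,$$
$$\Psi_N(y)=\alpha y+bN(y)+\gamma\int_y^u(1-N)^++h\int_y^u(1+N(y)-N(z))^+\,dz.$$
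Call $N$ *regular* if it is continuous and, when $u=\infty$, unbounded. The *ladder* of a regular profile is the schedule $x_i=x(U+i)$, where $x(t)=\inf\{z\in(0,u]:N(z)>t\}$, and $x(t)=u$ if this set is empty.

**LEMMA 4.1.** *Suppose that a schedule has $\mathbb Ex_0<\infty$ and that $N(y)=\mathbb E\,n(y)$ is finite on $[\ell,u]$. Then*
$$\mathbb Ex_0\ge m_N,\qquad C(y)\ge(1-\alpha)\mathbb Ex_0+\Psi_N(y).$$
*The ladder of a regular profile $N$ has $\mathbb E\,n=N$ and satisfies both bounds with equality.*

**PROOF.** A nonnegative integer random variable with mean $c$ vanishes with probability at least $(1-c)^+$. Therefore
$$\Pr(x_0\ge z)=\Pr(n(z)=0)\ge(1-N(z))^+,$$
and, for $z>y$,
$$\Pr(x_{n(y)}\ge z)=\Pr(n(z)-n(y)=0)\ge(1+N(y)-N(z))^+.$$
Integrate in $z$ and use the second line of (3).

For a ladder, $x_i<z$ holds exactly when $U+i<N(z)$. An interval of length $c$ in $[0,\infty)$ contains $c$ of the points $U+i$ on average, and contains none with probability $(1-c)^+$. This gives the equalities. $\square$

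Call a ladder, or its profile, *$\lambda$-tight* if $C=\lambda\,OPT$ on $[\ell,u]$. Summing the costs of the successive orders shows that every ladder satisfies
$$C(y)=m_N+\gamma\int_0^y\min\{N,1\}+\int_0^{N(y)}\big[b+h(x(t+1)-x(t))\big]\,dt.\tag{4}$$
Let $\alpha\ge1$, so that $OPT(y)=y$. Let $x$ increase from $x(0)=\ell$, and let $N$ be its inverse. Differentiating (4) along $y=x(t)$ shows that the differential equation in (2) makes $C(y)-\lambda y$ constant. The constant is $\int_0^1x-\lambda\ell$. So the solutions of (2) constructed below give $\lambda$-tight ladders.

### 4.2 Randomized Algorithm for $\alpha\ge1$ and $u=\infty$

For $\lambda>\alpha$ put $p=b/(\lambda-\alpha)$, and write $v=x'$. Taking $v=p$ on $[1,\infty)$ solves the differential equation there. On $[0,1]$ it becomes
$$(\lambda-\gamma t)v(t)=b+hpt+h\int_t^1v.\tag{5}$$
This is a linear Volterra equation with positive coefficients. Its Neumann series gives a unique continuous solution, which is positive and has $v(1)=p$. The solution is continuous and decreasing in $\lambda$, and tends to zero as $\lambda\to\infty$.

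The last condition in (2) reads
$$\int_0^1(1-t)v(t)\,dt=(\lambda-1)\ell.\tag{6}$$
Since $v(t)\ge hpt/\lambda$, the left side tends to infinity as $\lambda\downarrow\alpha$. So (6) has exactly one root $\lambda>\alpha$, and it gives a $\lambda$-tight ladder.

To evaluate (6), integrate (5) over $[0,1]$:
$$\alpha\int_0^1(1-t)v\,dt=b+\frac{hp}2-(\lambda-\alpha)\int_0^1v.$$
Differentiating (5) gives $(\lambda-\gamma t)v'=(\gamma-h)v+hp$. For $\gamma\notin\{0,h\}$ the solution with $v(1)=p$ is
$$v(t)=\frac p{\gamma-h}\left[\gamma\Big(\frac{\lambda-\gamma t}{\lambda-\gamma}\Big)^{h/\gamma-1}-h\right].$$
Substitution turns (6) into (1). The two excluded cases follow because the solution of (5) is continuous in the parameters.

When $h=\alpha$ we have $v\equiv p$. The caterer picks $x_0$ uniformly in $[\ell,\ell+p]$ and then orders in multiples of $p$.

## 5 SMALL UPPER BOUNDS AND CHEAP AUGMENTATION

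### 5.1 Competitive Algorithm for $\alpha\ge1$ and Finite $u$

For $\tau>0$ and $\lambda>\gamma\min\{\tau,1\}$, solve
$$(\lambda-\gamma\min\{t,1\})v(t)=b+h\int_t^{\min\{t+1,\tau\}}v,\qquad0\le t\le\tau.\tag{7}$$
By the Neumann series, $v$ is positive and continuous. Moreover $\int_0^\tau v$ is continuous in $(\lambda,\tau)$ and strictly decreasing in $\lambda$, with limit zero. It tends to infinity as $\lambda\downarrow\gamma\min\{\tau,1\}$, because $v(t)\ge b/(\lambda-\gamma\min\{t,1\})$. Hence there is a unique $\lambda(\tau)$ with $\int_0^\tau v=u-\ell$, and it is continuous in $\tau$.

For this value put $x(t)=\ell+\int_0^{\min\{t,\tau\}}v$. Integrating (7) gives
$$\frac{b\tau}{u-\ell}\le\lambda(\tau)\le\frac{b\tau}{u-\ell}+\alpha\tau.$$
Since $\ell\le\int_0^1x\le u$, the continuous function $\int_0^1x-\lambda(\tau)\ell$ is positive for small $\tau$ and negative for large $\tau$. At a zero we obtain a solution of (2), and thus a tight ladder.

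### 5.2 Competitive Algorithm for $0<h\le\alpha<1$

Here $OPT$ may have a corner in $[\ell,u]$, and $N(\ell)$ may be positive. We use the classical method of monotone iteration.

Call a profile *$\lambda$-feasible* if $(1-\alpha)m_N+\Psi_N\le\lambda\,OPT$ on $[\ell,u]$. The profile $N(y)=y$ is feasible for large $\lambda$. Let $\lambda^*$ be the infimum of those $\lambda>1$ that admit a feasible profile. Put
$$H_N(y,n)=(1-\alpha)m_N+\alpha y+bn+\gamma\int_y^u(1-N)^++h\int_y^u(1+n-N(z))^+\,dz.$$
This is nonincreasing in the function $N$. For regular $N$ it is finite and continuous, and it increases in $n$ at rate at least $b$.

*The iteration.* Given $\lambda>1$, start with $N_0=\lambda\,OPT/b$. Let $N_{k+1}(y)$ be the real root $n$ of
$$H_{N_k}(y,n)=\lambda\,OPT(y).$$
Stop if $N_{k+1}(\ell)<0$.

**LEMMA 5.1.** *For $\lambda>1$, the iteration never stops if and only if $\lambda\ge\lambda^*$. In that case it decreases to a regular $\lambda$-tight profile. There is also a regular $\lambda^*$-tight profile.*

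**PROOF.** Since $H\ge bn$, we have $N_1\le N_0$. Monotonicity in $N$ then gives $N_{k+1}\le N_k$. Next,
$$\partial_yH_{N_k}(y,n)=\alpha-\gamma(1-N_k(y))^+-h(1+n-N_k(y))^+\le\alpha,$$
while $\lambda\,OPT$ has slope at least $\lambda\alpha>\alpha$. So $N_{k+1}$ is nondecreasing, and it is unbounded if $u=\infty$.

Fix $y$ and take $n=N_{k+1}(y)\le N_k(y)$. The displayed derivative is then nonnegative to the right of $y$. For $y'>y$ this gives $H_{N_k}(y',n)\ge\lambda\,OPT(y)$, and so
$$b\,(N_{k+1}(y')-N_{k+1}(y))\le\lambda(y'-y).$$
Thus, until the iteration stops, the iterates are regular profiles with Lipschitz constant $\lambda/b$.

Suppose that $N$ is $\lambda$-feasible. Then $N\le N_0$. If $N\le N_k$, then
$$H_{N_k}(y,N(y))\le H_N(y,N(y))\le\lambda\,OPT(y),$$
so $N\le N_{k+1}$. Hence the iteration never stops.

Conversely, suppose that it never stops, and let $N^\lambda$ be its limit. This is a Lipschitz profile, and it is $\lambda$-feasible by Fatou's lemma. If $u=\infty$ it is unbounded, since otherwise the last integral in $\Psi$ would diverge for large $y$. So for fixed $y$ the integrands in $H_{N_k}(y,N_{k+1}(y))$ are uniformly bounded and supported in one bounded interval. Bounded convergence shows that $N^\lambda$ is tight.

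We have also shown that $N^\lambda$ is the largest $\lambda$-feasible profile. It therefore decreases as $\lambda\downarrow\lambda^*$. The same limit argument gives a regular $\lambda^*$-tight profile, which is $\lambda$-feasible for all $\lambda\ge\lambda^*$. $\square$

### 5.3 Competitive Algorithm for One Stage or $h=0$

The cost of an allocation $x$ is now
$$TC(x,y)=x+(b+\alpha(y-x))\mathbf 1[y>x].$$
If $b\le(1-\alpha)\ell$, then $x=0$ has ratio $1$. Assume from now on that $b>(1-\alpha)\ell$, so that $w_0>\ell$.

We have $I'(w)=\int_0^{w-\ell}e^{-\alpha s/b}\,ds$. Put $\theta=b-I'(w)$. Then
$$b^2+\alpha I(w)=bw+b\,(\theta-(1-\alpha)\ell),\tag{8}$$
since the two sides agree at $w=\ell$ and have the same derivative. If $\alpha\ge1$, then $\theta>0$. If $\alpha<1$, then $\theta$ decreases in $w$ and equals $(1-\alpha)\ell$ at $w_0$.

For finite $w\in[\ell,w_0]$, let $\mu_w$ have an atom $\theta$ at $\ell$ and density $e^{-\alpha(w-y)/b}$ on $(\ell,w]$. It is a positive measure with mass $b$ and first moment $I(w)$.

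**LEMMA 5.2.** *For all $x\ge0$ we have $\int TC(x,y)\,d\mu_w(y)\ge bw$. Equality holds for $x\in[\ell,w]$, and for $x=0$ if $w=w_0$.*

**PROOF.** For $x\in[\ell,w]$ the integral is
$$bx+\Big[b(y-x)e^{-\alpha(w-y)/b}\Big]_{y=x}^{y=w}=bw.$$
For $x>w$ it is $bx$. For $x<\ell$, by (8), it is
$$b(b+(1-\alpha)x)+\alpha I(w)=bw+b\,(\theta-(1-\alpha)(\ell-x))\ge bw.\qquad\square$$

**THEOREM 5.3.** *Some algorithm attains the supremum in Theorem 1.2.*

**PROOF.** The range of $w$ is unbounded only if $\alpha\ge1$ and $u=\infty$. In that case $R(w)\to\alpha$, and (8) gives $\alpha I(w)-bw\to b((\alpha-1)\ell-b/\alpha)$. If this limit is nonnegative, Theorem 3.1 with $T=1$ gives ratio $\alpha$, which suffices. If it is negative, then $R(w)>\alpha$ for large $w$. So in all remaining cases the supremum is attained at some $w$.

Put $\lambda=R(w)$. Since $R(\ell)=1$ and $R'=(b-RI')/I$, we have $w>\ell$ and $\lambda>1$. Also $\lambda I'(w)\le b$, with equality unless $w\in\{u,w_0\}$. Define
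$$F(y)=a\,e^{-\alpha(y-\ell)/b}+\lambda I'(y)/b,\qquad\ell\le y\le w.$$
Then $bF'+\alpha F=\lambda$, and $F$ is increasing when $\alpha a<\lambda$. Take $a=0$ unless $w=w_0$. If $w=w_0$, then $\alpha<1$, and we choose $a\in[0,1]$ so that $F(w)=1$.

The algorithm allocates $0$ with probability $a$, uses the density $F'$ on $(\ell,w)$, and allocates $w$ with probability $1-F(w)$. This last probability vanishes unless $w=u$.

On $[\ell,w]$ the expected cost is affine with slope $bF'+\alpha F=\lambda$. By Lemma 5.2 its integral against $\mu_w$ is $bw=\lambda I(w)$. So it equals $\lambda y$ there. On this interval $OPT(y)=y$. For $\alpha<1$ this follows from (8) and $I(w)\le bw$, which give $w\le b+\alpha w$.

If $w<u$, the expected cost continues beyond $w$ without a jump and with slope $\alpha$. For $\alpha<1$ this is at most the slope of $\lambda\,OPT$. The same holds for $\alpha\ge1$, since then $\lambda=b/I'(w)>\alpha$. $\square$

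## 6 LOWER BOUNDS ON THE COMPETITIVE RATIO

### 6.1 Lower Bound for One Stage or $h=0$

Let $w\le\min\{u,w_0\}$. A $\lambda$-competitive allocation $X$ satisfies $\mathbb E\,TC(X,y)\le\lambda y$ on $[\ell,w]$. Integrating against $\mu_w$ and applying Lemma 5.2 gives $bw\le\lambda I(w)$, that is, $\lambda\ge R(w)$. With Theorem 5.3 this proves Theorem 1.2. $\square$

### 6.2 Lower Bound for $h>0$

We first reduce arbitrary algorithms to schedules.

**LEMMA 6.1.** *If an algorithm is $\lambda$-competitive for an unknown number of stages, then for each $\eta>0$ there is a schedule with $C\le(1+\eta)\lambda\,OPT$.*

**PROOF.** Run the algorithm, capped at $u$, on the demands $\min\{\ell(1+\eta)^j,u\}$ for $j=0,1,\dots$. Let the schedule list its successive supplies, padded with $u$ if the list is finite.

Given $y$, let $y'$ be the first of these demands with $y'\ge y$. On the prefix ending at $y'$, the algorithm makes at least $n(y)$ augmentations and reaches a supply of at least $x_{n(y)}$. By the first line of (3),
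$$C(y)\le\lambda\,OPT(y')\le(1+\eta)\lambda\,OPT(y).\qquad\square$$

**LEMMA 6.2.** *Let $\alpha\ge1$. Let $N^*$ be the profile from Section 4.2 if $u=\infty$, or the profile of any solution as in Theorem 1.1(b) if $u<\infty$. If a profile $N$ satisfies $\Psi_N\le\Psi_{N^*}$ on $[\ell,u]$, then $N\le N^*$.*

**PROOF.** Put $\Delta=N-N^*$. Let $\varphi(y)=\sup\{z\le u:N^*(z)\le N^*(y)+1\}$ and $w=\varphi(\ell)$. Apply the inequality $s^+-t^+\ge(s-t)\mathbf 1[t\ge0]$ inside both integrals of $\Psi$. This gives
$$0\ge b\Delta(y)-\gamma\int_y^{\max\{y,w\}}\Delta+h\int_y^{\varphi(y)}(\Delta(y)-\Delta(z))\,dz.$$
Consequently
$$\big(b+h(\varphi(y)-y)\big)\Delta^+(y)\le\gamma\int_y^{\max\{y,w\}}\Delta^++h\int_y^{\varphi(y)}\Delta^+.\tag{9}$$

Suppose that $u=\infty$. For $y\ge w$ we have $\varphi(y)=y+p$, so iterating (9) gives
$$\Delta^+(y)\le\Big(\frac{hp}{b+hp}\Big)^k\sup_{[y,\,y+kp]}\Delta^+.$$
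The supremum grows at most linearly in $k$, because $bN\le\Psi_{N^*}$ and $\Psi_{N^*}$ is affine by tightness. So $\Delta^+=0$ on $[w,\infty)$.

Let $Y=w$ if $u=\infty$, and $Y=u$ otherwise. On $[\ell,Y]$ the function $\Delta^+$ is bounded, and (9) gives $b\Delta^+(y)\le\alpha\int_y^Y\Delta^+$. Gronwall's inequality yields $\Delta^+=0$. $\square$

**PROOF OF THEOREM 1.1.** First let $\alpha\ge1$. Take $N^*$ as in Lemma 6.2; such a profile exists by Sections 4.2 and 5.1. Let it be $\lambda$-tight. Since $m_{N^*}=\lambda\ell$, Lemma 4.1 gives
$$\Psi_{N^*}(y)=\lambda\,(y+(\alpha-1)\ell).$$
Suppose that $\lambda_r<\lambda$. By Lemma 6.1 some schedule has $C(y)\le\lambda'y$ with $\lambda'<\lambda$. Its profile $N=\mathbb E\,n$ is finite, and $\mathbb Ex_0\le C(\ell)\le\lambda'\ell$. By Lemma 4.1,
$$\Psi_N(y)\le C(y)+(\alpha-1)\mathbb Ex_0\le\lambda'\,(y+(\alpha-1)\ell)<\Psi_{N^*}(y).$$
Lemma 6.2 gives $N\le N^*$, and so $N(\ell)=N^*(\ell)=0$. The definition of $\Psi$ then gives $\Psi_N(\ell)\ge\Psi_{N^*}(\ell)$, a contradiction. Thus $\lambda=\lambda_r$, which proves (a) and (b).

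Now let $\alpha<1$. By Lemmas 6.1 and 4.1, a $\lambda$-competitive algorithm yields a $(1+\eta)\lambda$-feasible profile for every $\eta>0$. So $\lambda_r\ge\lambda^*$. Lemma 5.1 supplies a ladder with ratio $\lambda^*$ and proves (c). $\square$

## 7 KNOWN HORIZONS AND SEVERAL RESOURCES

Throughout this section $u=\infty$ and $h=\alpha\ge1$.

### 7.1 A Known Number of Stages

**THEOREM 7.1.** *Let $T<\infty$ and $\alpha<\lambda<2\alpha$. Put $\varepsilon=\lambda/\alpha-1$ and $M=\alpha(\lambda-1)\ell/b$. Define $r(t)\in[0,1)$ and $P(t)$ by*
$$-\ln(1-r(t))-r(t)=\varepsilon t,\qquad P(t)=\frac{r(t)^2}{2\varepsilon}.$$
*If $M<P(T)-1$, no randomized algorithm is $\lambda$-competitive for $T$ stages. If $M\ge P(T)+\varepsilon^{-1/3}$, some randomized algorithm is.*

**PROOF.** Assume $x_0\ge\ell$. In units of $b/\alpha$ plates, let $s_0$ be the initial supply above $\ell$, let $D$ be the total demand above $\ell$, and let $s$ be the final surplus. Put $Z=s+n-\varepsilon D$. By (3),
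$$(TC-\lambda y)/b=Z-(1-1/\alpha)s_0-M/\alpha.\tag{10}$$
Note that $r'=\varepsilon(1-r)/r$ and $P'=1-r=1-\sqrt{2\varepsilon P}$. So $P$ is increasing and concave, with $P(0)=0$.

*Lower bound.* Let $W_t$ be the infimum over strategies of the worst-case $\mathbb EZ$ when there are at most $t$ demand increments. Thus $W_0=0$. A $\lambda$-competitive algorithm has $\mathbb Ex_0\le\lambda\ell$, that is, $\mathbb Es_0\le M$. So (10) gives $W_T\le M$.

Consider a strategy for $t$ increments with worst-case value $W$. After a first increment $d$, its continuation is a strategy for $t-1$ increments. Hence
$$W\ge\Pr(s_0<d)-\varepsilon d+W_{t-1}.$$
Integrating the resulting bound on $\Pr(s_0\ge d)$ gives
$$W\ge\mathbb Es_0\ge\frac{\big((1-W+W_{t-1})^+\big)^2}{2\varepsilon}.$$
Therefore $W_t\ge W_{t-1}+1-\sqrt{2\varepsilon W_t}$.

It follows by induction that $W_t\ge P(t)-1$. Indeed, if this first failed at $t$, then $W_t<P(t)-1\le P(t-1)$. The recurrence would give $W_t\ge P(t-1)-1+P'(t-1)\ge P(t)-1$, a contradiction.

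*Upper bound.* Let $B=\varepsilon^{-1/3}$, and define $t_0$ by $r(t_0)=1/B$. The strategy keeps a clock $t$, initially $T+t_0$, and keeps its surplus distributed with density
$$f_t(s)=\varepsilon\,\mathbf 1[s\le r(t)/\varepsilon]+\frac{1-r(t)}B\,\mathbf 1[s\le B],\qquad s\ge0.$$
An increment $d$ moves the clock to $t'=t-\min\{1,d/B\}\ge t_0$. Since $r'\le\varepsilon B$ on $[t_0,\infty)$, we have $r(t)-\varepsilon d\le r(t')\le r(t)$. Hence $f_t(s+d)\le f_{t'}(s)$.

The caterer augments only when short. He then draws the new surplus from the density proportional to $f_{t'}(s)-f_t(s+d)$, which restores the invariant. This happens with probability at most
$$\varepsilon d+(1-r(t))(t-t')\le\varepsilon d+P(t)-P(t').$$
The mean of $f_t$ is at most $P(t)+B/2$. Summing over the stages, we get
$$\mathbb EZ\le P(T+t_0)+B/2\le P(T)+P(t_0)+B/2=P(T)+B\le M.$$

Finally, add $\delta=M-\mathbb Es_0\ge0$ to the initial supply, and serve the first $\delta$ units of demand above $\ell$ from it. If $D\le\delta$, there is no augmentation and $\mathbb EZ\le M$. If $D>\delta$, the same bound follows by applying the preceding estimate to the remaining demand. Now $\mathbb Es_0=M$, so (10) gives $\mathbb E\,TC\le\lambda y$. $\square$

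The two bounds meet in the following limit, which shows how the ratio approaches the value of Theorem 1.1.

**COROLLARY 7.2.** *Let $h=\alpha=1$, $u=\infty$ and $\beta=\sqrt{b/(2\ell)}$, so that $\lambda_r=1+\beta$. If $\beta\to0$ and $T\beta\to\xi\in(0,\infty)$, then $\lambda_r(T)=1+(c+o(1))\beta$, where $c\in(0,1)$ solves $-\ln(1-c)/c=1+\xi$.*

**PROOF.** Take $\lambda=1+c'\beta$ with $c'\in(0,1)$ fixed. Then $2\varepsilon M=c'^2$ and $2\varepsilon P(T)=r(T)^2$, where $-\ln(1-r(T))-r(T)\to c'\xi$. Both error terms in Theorem 7.1 tend to zero when multiplied by $\varepsilon$. The function $-\ln(1-c)/c$ is strictly increasing. So $\lambda$ is eventually achievable if $c'>c$, and eventually not achievable if $c'<c$. $\square$

### 7.2 Several Resources with a Shared Fixed Charge

Suppose that there are finitely many resources. Resource $j$ has initial unit price $1$, final demand $y_j\in[\ell_j,\infty)$ with $\ell_j>0$, and non-refundable augmentation price $\alpha_j\ge1$. Augmenting a set $A$ of resources in one stage has fixed charge $b(A)$. We assume that $b$ is monotone and subadditive, with $b(\emptyset)=0$ and $b_j=b(\{j\})>0$. The best cost in hindsight is $\sum_jy_j$.

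**THEOREM 7.3.** *For an unknown number of stages, the optimal randomized ratio is the unique $\lambda>\max_j\alpha_j$ with*
$$2(\lambda-1)\sum_j\ell_j=\sum_j\frac{b_j}{\lambda-\alpha_j}.$$

**PROOF.** Put $p_j=b_j/(\lambda-\alpha_j)$, and use the ladder $x(t)=\ell_j+p_jt$ for resource $j$. By (4) and subadditivity, the expected cost is at most
$$\sum_j\big[\ell_j+p_j/2+\lambda(y_j-\ell_j)\big]=\lambda\sum_jy_j.$$

Conversely, take any $\lambda>\max_j\alpha_j$ and a $\lambda$-competitive algorithm, with $p_j$ defined from this $\lambda$. As before we may assume $x_{0j}\ge\ell_j$. Put $o_j=\mathbb Ex_{0j}-\ell_j$ and $A=\{j:o_j<p_j/2\}$. Consider the inputs that start from the demands $(\ell_j)$ and increase only coordinates in $A$, including the empty input. For such an input let $s_j$ be the final surpluses, and put
$$K=\sum_j(\lambda-\alpha_j)y_j+\sum_j(\alpha_j-1)\mathbb Ex_{0j}-\mathbb E[\text{fixed charges}].$$
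By (3), competitiveness means that $K\ge\sum_j\alpha_j\mathbb Es_j\ge0$.

Choose an input on which $K$ is within $\eta<\min_jb_j$ of its infimum. Appending an increment $d$ in a coordinate $j\in A$ increases $K$ by at most $(\lambda-\alpha_j)d-b_j\Pr(s_j<d)$. Hence $\Pr(s_j<d)\le d/p_j+\eta/b_j$, and so $\mathbb Es_j\ge(1-\eta/b_j)^2p_j/2$. For $j\notin A$ we have $\mathbb Es_j\ge o_j$.

Letting $\eta\to0$ and comparing with the empty input gives
$$(\lambda-1)\sum_j\ell_j+\sum_j(\alpha_j-1)o_j\ge\inf K\ge\sum_j\alpha_j\max\{o_j,p_j/2\}.$$
Since $\alpha_j\ge1$, this implies $(\lambda-1)\sum_j\ell_j\ge\sum_jp_j/2$. The left side increases in $\lambda$ and the right side decreases, so $\lambda$ is at least the stated root. $\square$

## 8 CONCLUSION

Theorems 1.1 and 1.2 determine the optimal randomized ratio of the Caterer's problem for all parameters, both for one stage and for an unknown number of stages. When $0<h\le\alpha<1$, the multi-stage value is characterized by an iteration, and we have no closed formula. For $h>0$ and a known finite $T\ge2$, the exact randomized ratio remains open. Theorem 7.1 brackets it when $h=\alpha\ge1$ and $u=\infty$.
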